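\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\theproperty}{P\arabic{property}}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\sys}{\mathfrak{F}}
\newcommand{\Hall}{H_{\mathrm{all}}}
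\newcommand{\Hnest}{H_{\mathrm{nest}}}

\title{How many siblings does it take to measure a mechanism?\\
\large Exact thresholds for categorical path analysis under shared unmeasured confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sibling comparisons remove unmeasured family-level confounding from the study of a total effect, and pairs suffice for that purpose. We determine how large families must be for the study of a mechanism. We work in a non-parametric structural model with causally ordered categorical variables, independent errors and no exclusion restrictions. Siblings are independent and identically distributed given an arbitrary unmeasured family variable. For a path whose mediators have $d_1,\dots,d_k$ levels, we prove that an identified measure satisfying a path-specific sharp null criterion and a monotonicity criterion exists if and only if families have at least $2+d_1+\dots+d_k$ members. Thus one binary mediator requires four siblings. Measured intermediate confounders off the path do not change the number. At the threshold, a weighted path-specific effect can be estimated at the parametric rate with no nuisance estimation. Below it, each distribution in an open set is generated by three populations: one where the path acts on no individual, one where its effect is positive in every family, and one where its effect is negative in every family. Our sharp null fixes the other inputs to the path at arbitrary values. For the null defined by nested counterfactuals the lower bound also holds, and it is attained by a non-trivial measure vanishing under that null when all mediators on the path except possibly the last are binary.
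\end{abstract}

\section{Introduction}

A parameter offered as evidence of a mechanism should vanish when the mechanism acts on nobody. It should also have the right sign when the mechanism pushes everybody in the same direction. \citet{miles2023} formalized these requirements as the sharp null and monotonicity criteria. Natural effects \citep{robins1992,pearl2001} meet them, but are often unidentified when one mediator confounds the effect of another \citep{avin2005}. \citet{diaz2024} stated the criteria for individual paths and proposed identified measures built from interventions that send random draws along edges. These measures have since been developed by \citet{vo2024} and \citet{liu2024}, and compared with natural effects by \citet{le2026}. \citet{levis2026} give sharp bounds on the natural effects themselves. All of these methods assume that the baseline confounders $W$ are measured.

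That assumption is hard to defend for the social and genetic exposures that motivate \citet{diaz2024}, where $W$ includes ancestry and upbringing. His construction, however, suggests a way to dispense with it. A draw from the distribution of a variable given $W$ is exactly what a sibling supplies. If two siblings are independent and identically distributed given $W$, his covariance measure of total influence is
\begin{equation}\label{eq:pair}
\E\{\mathsf{Cov}(A,Y\mid W)\}=\tfrac12\,\E\{(A_1-A_2)(Y_1-Y_2)\},
\end{equation}
and the right side does not mention $W$. This article asks whether siblings can also carry out the information interventions needed for path analysis, and how many siblings that takes.

For total effects, identities like \eqref{eq:pair} underlie sibling comparisons \citep{sjolander2022} and the identification of effects among movers in panel data \citep{chernozhukov2013}. Within-cluster mediation has been studied under linear or other restricted models \citep{kenny2003,josephy2015}. In particular, \citet{kenny2003} point out that covariation of the path coefficients across clusters contributes to the average indirect effect. \citet{weinstein2024} develop non-parametric identification in hierarchical models in the limit of infinitely large clusters. Other approaches to unmeasured confounding in mediation rely on instruments \citep{frolich2017} or proxies \citep{bai2026}. We know of no earlier result giving the cluster size needed for non-parametric mediation analysis, even with one binary mediator.

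We find this size for every path through any number of categorical mediators, in the model with conditionally independent siblings and no exclusion restrictions. It is two plus the total number of levels of the mediators on the path. Sufficiency follows from an elementary construction in which siblings relay a value along the path. Necessity is the main mathematical content, and it applies to all functionals of the observed distribution. It rests on finding the least degree of a polynomial that vanishes on the distributions compatible with the sharp null.

The article proceeds as follows. \S\ref{sec:model} gives the model, and \S\ref{sec:criteria} the null hypotheses and criteria. \S\ref{sec:main} presents the threshold, and \S\ref{sec:est} treats estimation. \S\ref{sec:ill} illustrates the failure of pairs and triples, and \S\ref{sec:disc} discusses limitations. All proofs are in the appendices.

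\section{Notation, data, and causal model}\label{sec:model}

The data consist of $N$ independent and identically distributed families, each with $n$ members. A family may equally be a litter, a clinic, or one person observed on several occasions. For each member we record causally ordered variables $X=(X_1,\dots,X_J)$, each with finitely many levels and at least two. One of them is the exposure $A$, with levels $0,1,\dots$. The last is a real-valued outcome $Y$. Variables preceding $A$ are individual covariates. Each family also has an unmeasured variable $W$ with arbitrary range and distribution.

\begin{assumption}[Shared confounding]\label{a:scm}
Each member is generated by
\[
X_j=f_j(X_1,\dots,X_{j-1},W,U_j),\qquad j=1,\dots,J,
\]
with unrestricted functions $f_j$. Given $W$, the errors $U_1,\dots,U_J$ are mutually independent, and the error vectors of the members are independent and identically distributed.
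\end{assumption}

Thus $W$ may confound and modify every relation. The graph of \citet{diaz2024} corresponds to $X=(A,Z,M,Y)$. We call a structural model satisfying \ref{a:scm} a \emph{population}, and a value of $W$ a \emph{family type}. Let $p_W$ be the probability mass function of $X$ given $W$. The observed distribution of a family is
\[
Q=\E\bigl(p_W^{\otimes n}\bigr).
\]
It belongs to the finite-dimensional simplex of exchangeable distributions for $n$ members. Open sets and interiors are taken relative to the affine hull of this simplex.

\begin{assumption}[Positivity]\label{a:pos}
Almost surely, $p_W(x)>0$ for all $x$.
\end{assumption}

No uniform lower bound is imposed. An \emph{identified measure} is any real function $\Psi(Q)$ on the distributions generated under \ref{a:scm} and \ref{a:pos}. These distributions form a convex set with non-empty interior. We call $\Psi$ \emph{analytic} if it is real-analytic on that interior, and \emph{non-trivial} if it is not identically zero there. Means of statistics are analytic, as are ratios of such means with non-vanishing denominators.

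\section{Causal influence along a path}\label{sec:criteria}

Fix a directed path
\[
\pi:\quad A=V_0\to V_1\to\dots\to V_k\to V_{k+1}=Y,\qquad k\ge0,
\]
and let $d_i$ be the number of levels of $V_i$. Let $C_i$ collect all variables preceding $V_i$ other than $V_{i-1}$. We call these the \emph{side inputs} of $V_i$, and write $V_i=f_{V_i}(V_{i-1},C_i,W,U_{V_i})$. For values $c=(c_1,\dots,c_{k+1})$ of the side inputs, define
\[
V_0^c(a)=a,\qquad V_i^c(a)=f_{V_i}\{V_{i-1}^c(a),c_i,W,U_{V_i}\},\qquad Y^c(a)=V_{k+1}^c(a).
\]
This edge intervention \citep{shpitser2016} sends $a$ along $\pi$ and fixes what arrives by every other edge. The effect of the path in a family is
\[
\psi_c(W)=\E\{Y^c(1)-Y^c(0)\mid W\}.
\]

\begin{definition}[Path-specific sharp nulls]\label{def:nulls}
\leavevmode
\begin{enumerate}[(i)]
\item $\Hall$ states that $Y^c(a)=Y^c(a')$ almost surely for all $a,a',c$.
\item $H_c$ states that $Y^c(1)=Y^c(0)$ almost surely for the given $c$.
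\item Assign an exposure level to each directed path from $A$ to $Y$, and form the corresponding nested counterfactual outcome. $\Hnest$ states that, for every assignment, changing the level assigned to $\pi$ almost surely leaves this outcome unchanged.
\end{enumerate}
\end{definition}

For $X=(A,Z,M,Y)$ the nested outcome is $Y(a_1,Z(a_2),M(a_4,Z(a_3)))$, and $\Hnest$ is the null of \citet{diaz2024}. Call $c$ \emph{coherent} if all the $c_i$ are read off one configuration $x$.

\begin{proposition}\label{prop:nest}
Under \ref{a:scm}, $\Hall$ implies $\Hnest$. Suppose also that \ref{a:pos} holds, that $V_1,\dots,V_{k-1}$ are binary, and that $c$ is coherent. Then $\Hnest$ implies $H_c$. Under the same conditions, if every nested outcome is almost surely non-decreasing in the level assigned to $\pi$, then $Y^c(1)\ge Y^c(0)$ almost surely.
\end{proposition}

The binary condition is vacuous for paths with at most one mediator. We use the following versions of the criteria of \citet{miles2023} and \citet{diaz2024}. Both range over populations satisfying \ref{a:pos}.

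\begin{property}[Sharp null criterion]\label{p:null}
$\Psi(Q)=0$ whenever $\Hall$ holds.
\end{property}

\begin{property}[Monotonicity criterion]\label{p:mono}
$\Psi(Q)>0$ whenever, for every $c$, the map $a\mapsto Y^c(a)$ is almost surely non-decreasing and $\P\{Y^c(1)>Y^c(0)\}>0$. The same statement holds with the directions reversed.
\end{property}

\section{Path analysis within families}\label{sec:main}

Define
\[
n_\pi=2+d_1+\dots+d_k .
\]

\begin{theorem}[Number of siblings]\label{th:main}
Under \ref{a:scm} and \ref{a:pos}, an identified measure satisfying \ref{p:null} and \ref{p:mono} for the path $\pi$ exists if and only if $n\ge n_\pi$.
\end{theorem}

No regularity is required of the measure. The threshold does not depend on the variables off the path, or on the numbers of levels of $A$ and $Y$. Table~\ref{tab} lists it for the four paths of \citet{diaz2024}. The next two subsections give stronger forms of the two directions.

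\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Path & Siblings needed & With binary $Z$ and $M$\\
\hline
$A\to Y$ & $2$ & $2$\\
$A\to Z\to Y$ & $2+d_Z$ & $4$\\
$A\to Z\to M\to Y$ & $2+d_Z+d_M$ & $6$\\
$A\to M\to Y$ & $2+d_M$ & $4$\\
\hline
\end{tabular}
\caption{Thresholds with a mediator $M$ and an intermediate confounder $Z$.}\label{tab}
\end{table}

\subsection{Identification by a relay of siblings}

Create two \emph{slots} $(1,0)$ and $(1,1)$. For each $i=2,\dots,k+1$, create a slot $(i,v)$ for every level $v$ of $V_{i-1}$. There are $n_\pi$ slots. A member \emph{fits} slot $(i,v)$ if that member has $V_{i-1}=v$ and $C_i=c_i$.

Assign distinct members to the slots without looking at the data, and let $I$ indicate that all of them fit. Let $\hat f_i(v)$ be the value of $V_i$ recorded for the member in slot $(i,v)$. Put
\begin{align*}
h_c&=I\,\bigl\{\hat f_{k+1}\circ\dots\circ\hat f_1(1)-\hat f_{k+1}\circ\dots\circ\hat f_1(0)\bigr\},\\
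\omega_c(W)&=\prod_{\text{slots }(i,v)}\P(V_{i-1}=v,\,C_i=c_i\mid W).
\end{align*}
In words, an exposed and an unexposed sibling each report their value of $V_1$. Each report goes to a sibling who happens to have that value of $V_1$, who reports $V_2$, and so on until $Y$.

\begin{theorem}[Identification]\label{th:id}
Under \ref{a:scm}, if $n\ge n_\pi$ then $\E(I)=\E\{\omega_c(W)\}$ and
\[
\theta_c:=\E(h_c)=\E\{\omega_c(W)\psi_c(W)\}.
\]
In particular $\theta_c=0$ under $H_c$, and $\theta_c$ satisfies \ref{p:null} and \ref{p:mono}.
\end{theorem}

When $\E(I)>0$, the ratio $\theta_c/\E(I)$ is a weighted average of the family-specific path effects. For $X=(A,Y)$ with binary $A$, $\theta_c$ is the covariance influence \eqref{eq:pair}. With one mediator we obtain a full decomposition.

\begin{corollary}[Weighted natural effects]\label{cor:nat}
Let $X=(A,M,Y)$, where $M$ has $d$ levels. Assume \ref{a:scm} and $n\ge d+2$, and let
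\[
\omega=\P(A=0\mid W)\,\P(A=1\mid W)\prod_m\P(A=1,M=m\mid W).
\]
Then all three terms of
\[
\E[\omega\{Y(1)-Y(0)\}]=\E[\omega\{Y(1,M(1))-Y(1,M(0))\}]+\E[\omega\{Y(1,M(0))-Y(0,M(0))\}]
\]
are identified, as is $\E(\omega)$.
\end{corollary}

\subsection{Smaller families}

\begin{theorem}[Observational equivalence]\label{th:equiv}
Let $n<n_\pi$. There is a non-empty open convex set $\Op$ of exchangeable distributions with the following property. For every $c$, each $Q\in\Op$ is generated by
\begin{enumerate}[(i)]
\item a population satisfying $\Hall$,
\item a population with $\psi_c(W)>0$ in every family, and
\item a population with $\psi_c(W)<0$ in every family.
\end{enumerate}
All three satisfy \ref{a:pos} and have finitely many family types. The closure of $\Op$ contains every distribution generated under \ref{a:pos} and $\Hall$.
\end{theorem}

\begin{corollary}[Tests and analytic measures]\label{cor:test}
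Assume \ref{a:scm} and \ref{a:pos}, and let $H$ be any of $\Hall$, $H_c$ and $\Hnest$.
\begin{enumerate}[(i)]
\item If $n<n_\pi$, every level-$\alpha$ test of $H$ has power at most $\alpha$ throughout $\Op$, for every $N$. No non-trivial analytic measure vanishes under $H$.
\item If $n\ge n_\pi$, some non-trivial analytic measure vanishes under $H$. For $H=\Hnest$ this part assumes that $V_1,\dots,V_{k-1}$ are binary.
\end{enumerate}
\end{corollary}

These results come from a statement about polynomials. Let $\N$ be the set of strictly positive mass functions of $X$ generated by populations with a single family type that satisfy $\Hall$.

\begin{theorem}[Degree of the sharp null]\label{th:deg}
The least degree of a non-zero homogeneous polynomial in the cell probabilities $p(x)$ that vanishes on $\N$ is $n_\pi$.
\end{theorem}

The link between sample size and polynomial degree is classical \citep{halmos1946}, as is the convexity argument leading from Theorem~\ref{th:deg} to Theorem~\ref{th:equiv} \citep[see][]{karlin1966}. The work lies in computing the degree.

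\begin{remark}
Counting slots does not prove the lower bound, because one sibling can be informative about several edges. Take $X=(A,M,Y)$ with binary $A,Y$ and ternary $M$. Consider the $3\times3$ determinant whose $m$th row is
\[
\bigl(p(A=0,M=m),\ p(A=1,M=m),\ p(A=1,M=m,Y=1)\bigr).
\]
It vanishes if either of the edges $A\to M$ and $M\to Y$ is absent, so three siblings do the work of two pairs. The sharp null, however, also holds when $A$ moves $M$ only between levels that $Y$ does not distinguish. Theorem~\ref{th:deg} shows that once such cases are included, no saving is possible on any path.
\end{remark}

\section{Estimation}\label{sec:est}

Let $\bar h_c$ and $\bar I$ be the averages of $h_c$ and $I$ over all assignments of distinct members of a family to the slots. Let $\hat\theta_c$ be the mean of $\bar h_c$ over the $N$ families.

\begin{proposition}\label{prop:est}
Under \ref{a:scm} with $n\ge n_\pi$, the estimator $\hat\theta_c$ is unbiased, and $\sqrt N(\hat\theta_c-\theta_c)$ converges in distribution to a centered normal law with variance $\mathsf{Var}(\bar h_c)$. Under \ref{a:pos} this variance is positive.
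\end{proposition}

The Wald test of $\theta_c=0$ therefore has asymptotic rejection probability $\alpha$ at each population satisfying $H_c$ and \ref{a:pos}. This includes populations in which several edges of the path are absent, where product-of-coefficients statistics degenerate. The test is consistent whenever $\theta_c\ne0$. The delta method applied to $(\bar h_c,\bar I)$ gives intervals for $\theta_c/\E(I)$. No regression or density is estimated.

\section{Illustrations with one binary mediator}\label{sec:ill}

Let $X=(A,M,Y)$ be binary and let $\pi$ be $A\to M\to Y$, so that $n_\pi=4$.

\begin{example}[Triples cannot tell]
Code the variables as $\pm1$ and let
\[
p_s(a,m,y)=\tfrac18\{1+s(a+m+y)+0.16\,(a+m)y\},\qquad |s|\le0.4.
\]
These mass functions are strictly positive. The mediation formula gives the natural indirect effect
\[
\E\{Y(1,M(1))-Y(1,M(-1))\}=-\frac{2s^2(0.16-s^2)}{(1-s^2)(1+2s)}.
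\]
At $s=0$, $M$ is independent of $A$. At $s=\pm0.4$, $Y$ is independent of $M$ given $A$. These three types can therefore be generated with an edge of the path absent.

Let one population have $s=0$ with probability $7/16$ and $s=\pm0.4$ with probability $9/32$ each. Let another have $s=\pm0.3$ with equal probabilities. The first has no mediation in any individual. The second has a negative indirect effect in every family. In both, the first three moments of $s$ are $0$, $0.09$ and $0$. Since $p_s^{\otimes3}$ is cubic in $s$, they generate the same distribution of sibling triples.
\end{example}

The ambiguity is not confined to contrived populations. It occurs in the usual random-intercept model with constant coefficients.

\begin{proposition}\label{prop:logit}
Let $W=(W_1,W_2,W_3)$ have a fixed distribution whose support has non-empty interior in $\R^3$. Let $A$, $M$ and $Y$ have conditional log-odds $W_1$, $W_2+\beta_1A$ and $W_3+\beta_2M+\beta_3A$. For all $\beta$ in a neighborhood of zero, the distribution of sibling triples is also generated by a population satisfying $\Hall$ and \ref{a:pos}.
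\end{proposition}

For such $\beta$, any evidence of mediation drawn from pairs or triples must come from assumptions beyond \ref{a:scm} and \ref{a:pos}, however many families are observed.

\section{Discussion}\label{sec:disc}

Shared unmeasured confounding does not rule out non-parametric path analysis, but it imposes a design requirement that additional families cannot replace. Pairs suffice for the direct path and for no mediated path. Since the threshold grows with the number of levels, no fixed family size serves all mediators. The weights $\omega_c$ can be very small, so the relay is likely to be most useful with registries or with clusters well above the threshold.

Several limits should be kept in mind. The negative result concerns an open set of distributions. Outside its closure, inequality constraints may still refute the sharp null with small families. Exclusion restrictions can also lower the requirement: if $M$ is known to be the only route from $A$ to $Y$, then \eqref{eq:pair} already measures the path. The positive result shares the usual weaknesses of sibling designs, since it excludes interference and unmeasured confounders that differ between members. Finally, the measures $\theta_c$ for different paths carry different weights, and beyond Corollary~\ref{cor:nat} we do not claim that they add up to a total effect.

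Two questions remain open. One is the exact threshold for $\Hnest$ when a mediator before the last has more than two levels, where we prove only the lower bound $n_\pi$. The other is the threshold in graphs with missing edges.

\appendix
\section{Proofs of the results}

\subsection{Proposition~\ref{prop:nest}}

\begin{proof}
In a nested outcome, the side inputs to the functions along $\pi$ are themselves nested counterfactuals, and they do not involve the level $a$ assigned to $\pi$. So the outcome equals $Y^C(a)$ for a random $C$ that does not depend on $a$. As $C$ takes finitely many values, $\Hall$ implies $\Hnest$.

Now let $c$ be read off $x$, and suppose that $Y^c(1)<Y^c(0)$ with positive probability. This event depends only on $W$ and $U_{V_1},\dots,U_{V_{k+1}}$. On it, $V_i^c(0)\ne V_i^c(1)$ for every $i$. For $1\le i\le k-1$ the variable $V_i$ is binary, so $V_i^c(a_i)$ equals the value of $V_i$ in $x$ for some $a_i\in\{0,1\}$. Pass to a sub-event of positive probability on which the $a_i$ are constant, and set $a_k=0$.

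Define one nested copy $X_j^*$ of each variable preceding $Y$, in causal order. Let $A^*$ be the value of $A$ in $x$. For a variable off the path, let $X_j^*=f_j(X_1^*,\dots,X_{j-1}^*,W,U_j)$. For $1\le i\le k$, let $V_i^*=V_i^{C^*}(a_i)$, where $C^*$ denotes side inputs formed from the starred copies.

Condition on $W$ and the errors of $V_1,\dots,V_{k+1}$, within the sub-event. By \ref{a:pos} and independence of the errors, with positive probability every off-path copy equals its value in $x$. When that happens, induction along the causal order gives $C^*=c$. Hence $Y^{C^*}(1)<Y^{C^*}(0)$ with positive probability. These are nested outcomes that differ only in the level assigned to $\pi$. The same argument applies with the inequality reversed, which proves both remaining claims.
\end{proof}

\subsection{Theorem~\ref{th:id} and Corollary~\ref{cor:nat}}

\begin{proof}
Condition on $W$. Independence of the members gives $\E(I\mid W)=\omega_c(W)$. If this is zero, then $h_c=0$ almost surely. Otherwise condition also on $I=1$. The members remain independent. Whether a member fits slot $(i,v)$ depends only on errors preceding $U_{V_i}$. Thus the $\hat f_i(v)$ are independent, and $\hat f_i(v)$ has the law of $f_{V_i}(v,c_i,W,U_{V_i})$.

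For each $a\in\{0,1\}$, the sequences $\hat f_1(a),\hat f_2\circ\hat f_1(a),\dots$ and $V_1^c(a),V_2^c(a),\dots$ are then Markov chains with the same initial law and transitions. Therefore $\E(h_c\mid W)=\omega_c(W)\psi_c(W)$. The criteria follow because $\omega_c(W)>0$ under \ref{a:pos}.

For the corollary, set the side input of $Y$ to $A=1$. Then $Y^c(a)=Y(1,M(a))$ and $\omega_c=\omega$, so $\theta_c$ is the indirect term. The left side is the mean of $I$ times the difference between the outcomes of the members in slots $(1,1)$ and $(1,0)$. The direct term follows by subtraction.
\end{proof}

We will use the following \emph{monotone type}. Give each variable on the path a low and a high level, ordered numerically for $Y$. The low level of $A$ is $0$. With probability $1/2$, determined by its own error, $V_i$ ignores its inputs and takes a uniformly random level. Otherwise $V_i$ is low if $V_{i-1}$ is low, and high if not. The exposure and the off-path variables are uniform and ignore their inputs. This type has a strictly positive mass function and meets the premise of \ref{p:mono}. In particular it has $\omega_c\psi_c>0$.

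\subsection{Theorem~\ref{th:deg}}

The lower bound is proved by appending variables one at a time. We first define the object carried through the induction.

\begin{definition}\label{def:sys}
A \emph{system} on a finite set $\X$ is a collection $\sys$ of pairs $(q,\Lambda)$, where $q\in(0,\infty)^\X$ and $\Lambda$ is a linear subspace of $\R^\X$ containing $q$. Every $q\in(0,\infty)^\X$ must occur in some pair. A real polynomial $g(q,v_1,\dots,v_l)$, with any number $l\ge0$ of vector arguments, is \emph{null} for $\sys$ if it vanishes whenever $(q,\Lambda)\in\sys$ and $v_1,\dots,v_l\in\Lambda$. Let $\nu(\sys)$ be the least total degree of a non-zero null polynomial, or $\infty$ if there is none.
\end{definition}

Always $\nu(\sys)\ge2$. Indeed, a null polynomial vanishes at $v_i=\lambda_iq$ for all real $\lambda_i$ and all positive $q$, and an affine function with this property is zero.

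\medskip\noindent\emph{Appending a variable off the path.} For a finite set $\mathcal Z$, define a system $\sys'$ on $\X\times\mathcal Z$. For each $(q,\Lambda)\in\sys$ and each strictly positive conditional mass function $t(z\mid x)$, include the pair
\[
q'(x,z)=q(x)t(z\mid x),\qquad \Lambda'=\{v: v(\cdot,z)/t(z\mid\cdot)\in\Lambda\text{ for all }z\}.
\]
Then
\begin{equation}\label{eq:off}
\nu(\sys')\ge\nu(\sys).
\end{equation}
To see this, take a non-zero null polynomial for $\sys'$ and a point with positive $q'$ at which it does not vanish. Fix the corresponding $t$. Substitute $q'(x,z)=q(x)t(z\mid x)$ and $v_i(x,z)=v_{i,z}(x)t(z\mid x)$. This linear substitution gives a non-zero null polynomial for $\sys$.

\medskip\noindent\emph{Appending a variable on the path.} Let $[d]=\{1,\dots,d\}$ with $d\ge2$. Write an array on $\X\times[d]$ as $p=(p_1,\dots,p_d)$ with $p_m\in\R^\X$, and put $p_B=\sum_{m\in B}p_m$. Define a system $\sys^+$ as follows. Take $(q,\Lambda)\in\sys$, a partition $\tau$ of $[d]$, and a positive array $p$ with $p_{[d]}=q$ and $p_B\in\Lambda$ for all $B\in\tau$. Include the pair consisting of $p$ and the subspace
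\[
\{r: r_m(x)/p_m(x)=r_{m'}(x)/p_{m'}(x)\text{ for all }x\text{ and all }m,m'\text{ in a common block of }\tau\}.
\]
Every positive $p$ occurs, with the one-block partition.

\begin{lemma}[Each level costs one degree]\label{lem:key}
$\nu(\sys^+)\ge\nu(\sys)+d$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:aux}.

\begin{proof}[Proof of Theorem~\ref{th:deg}]
The mean of $h_c$ under $p^{\otimes n_\pi}$ is a homogeneous polynomial of degree $n_\pi$. By Theorem~\ref{th:id} it vanishes on $\N$ and is positive at the monotone type. It remains to prove the lower bound.

Borrowing a term from Markov chains \citep{kemeny1960}, call a positive mass function \emph{lumpable} if there are partitions $\tau_i$ of the levels of $V_i$, $0\le i\le k+1$, with the following properties. The partition $\tau_0$ has one block, $\tau_{k+1}$ consists of singletons, and for $i\ge1$, every $B\in\tau_i$ and every $c_i$,
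\begin{equation}\label{eq:lump}
p(V_i\in B\mid V_{i-1}=v,\,C_i=c_i)\text{ depends on $v$ only through its block in }\tau_{i-1}.
\end{equation}
Every lumpable $p$ lies in $\N$. Generate $V_i$ from two independent uniform errors. The first selects a block of $\tau_i$ by inverting its conditional distribution function, and the second selects a level within the block. By induction on $i$, the block of $V_i^c(a)$ does not depend on $a$. Hence neither does $Y^c(a)$.

Start with the system on the configurations of the variables up to and including $A$ in which $q$ is arbitrary and $\Lambda=\{v:v/q\text{ does not depend on }A\}$. Append the variables strictly between $A$ and $Y$ in causal order, using the appropriate construction above. By \eqref{eq:off} and Lemma~\ref{lem:key}, the final system $\sys^*$ has $\nu(\sys^*)\ge n_\pi$.

Both constructions preserve the following description, where $V_i$ is the latest path variable appended. Each pair $(q,\Lambda)$ comes with partitions $\tau_0,\dots,\tau_i$ such that the normalized $q$ satisfies \eqref{eq:lump} up to index $i$. The space $\Lambda$ consists of those $v$ for which $v/q$ is unchanged when $V_i$ moves within a block of $\tau_i$ and the other coordinates stay fixed.

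Let $Y$ have $l$ levels. It follows that if $(q,\Lambda)\in\sys^*$ and $v_1,\dots,v_l\in\Lambda$ are positive with sum $q$, then $(v_1,\dots,v_l)$ is a multiple of a lumpable mass function. Let $g$ be a non-zero homogeneous polynomial vanishing on $\N$. Then
\[
g(v_1,\dots,v_{l-1},\,q-v_1-\dots-v_{l-1})
\]
is a non-zero polynomial in $(q,v_1,\dots,v_{l-1})$. For each $(q,\Lambda)\in\sys^*$ it vanishes on a neighborhood of $(q/l,\dots,q/l)$ in $\Lambda^{l-1}$, and hence on all of $\Lambda^{l-1}$. So it is null, and $\deg g\ge n_\pi$.
\end{proof}

\subsection{Theorem~\ref{th:equiv}}

\begin{proof}
Linear functionals $L$ on symmetric arrays of order $n$ correspond bijectively to homogeneous polynomials $p\mapsto L(p^{\otimes n})$ of degree $n$. By Theorem~\ref{th:deg}, the arrays $p^{\otimes n}$ with $p\in\N$ span all symmetric arrays. Each has total mass one, so their convex hull has non-empty interior. Call this interior $\Op$. Its points are finite mixtures of null types, which gives (i). The closure of $\Op$ is the closed convex hull. Under \ref{a:pos} and $\Hall$ we have $p_W\in\N$ almost surely, which gives the last assertion.

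For a positive mass function $p$, the path effect is
\[
\psi_c(p)=\sum_{v_1,\dots,v_{k+1}}v_{k+1}\,\{p(v_1\mid1,c_1)-p(v_1\mid0,c_1)\}\prod_{i=2}^{k+1}p(v_i\mid v_{i-1},c_i).
\]
Parametrize $p$ by its successive conditional probabilities, omitting one level from each conditional distribution. In these coordinates $\psi_c$ has degree at most one in each variable, so it is harmonic. It vanishes on $\N$ and is not constant, so it has no local extremum. Every point of $\N$ is therefore a limit of positive mass functions with $\psi_c>0$.

Thus $\Op$ lies in the closure of the convex hull of $\{p^{\otimes n}:p>0,\ \psi_c(p)>0\}$. A convex set in finite dimensions has the same interior as its closure, so $\Op$ lies in the hull itself. Every positive $p$ is generated by some family type, and (ii) follows. The proof of (iii) is the same.
\end{proof}

\subsection{Theorem~\ref{th:main} and Corollary~\ref{cor:test}}

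\begin{proof}
Theorem~\ref{th:id} gives sufficiency in Theorem~\ref{th:main}. For necessity, let $n<n_\pi$ and take a population satisfying \ref{a:pos} and $\Hall$ whose distribution lies in $\Op$. Replace a fraction $\varepsilon>0$ of its families by the monotone type. The new population meets the premise of \ref{p:mono}. For small $\varepsilon$ its distribution $Q$ is still in $\Op$, so $Q$ is also generated under $\Hall$. Then \ref{p:mono} requires $\Psi(Q)>0$ and \ref{p:null} requires $\Psi(Q)=0$.

For the corollary, $\Hall$ implies each choice of $H$. Every $Q\in\Op$ is therefore a null distribution, which bounds the power. An analytic measure that vanishes on $\Op$ vanishes on the whole connected interior of the model. For part (ii), use the linear functional $\theta_c$, together with Proposition~\ref{prop:nest} and a coherent $c$ when $H=\Hnest$.
\end{proof}

\subsection{Propositions~\ref{prop:est} and~\ref{prop:logit}}

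\begin{proof}[Proof of Proposition~\ref{prop:est}]
The statistic $\bar h_c$ is bounded and has mean $\theta_c$, so the central limit theorem applies. It is not a constant function of the data, since its mean is zero under $\Hall$ and positive at the monotone type. Under \ref{a:pos} every family configuration has positive probability, so the variance is positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logit}]
Let $Q_\beta$ be the distribution of triples. It is continuous in $\beta$, so it suffices to show $Q_0\in\Op$. We know that $Q_0$ lies in the closure of $\Op$. If it lies on the boundary, a supporting hyperplane gives a non-zero cubic form $g$ with $g\ge0$ on $\N$ and $\E g(p_W)=0$ at $\beta=0$. Then $g$ vanishes on a relatively open set of positive product distributions.

Each such distribution minimizes $g$ on two submanifolds contained in $\N$. On one, $M$ is independent of $A$. On the other, $Y$ is independent of $M$ given $A$. In conditional-probability coordinates both are linear, and their tangent spaces together span all directions in the simplex. With Euler's identity, this gives $\nabla g=0$ at these distributions. Since $g$ is a homogeneous polynomial, $g$ and $\nabla g$ then vanish at all real arrays of rank one. For two such arrays,
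\[
g(p+p')=g(p)+\nabla g(p)\cdot p'+\nabla g(p')\cdot p+g(p')=0.
\]
A $2\times2\times2$ array with slices $T_0,T_1$ is a sum of two rank-one arrays whenever $T_0$ is invertible and $T_1T_0^{-1}$ has distinct real eigenvalues, as diagonalization shows. These arrays form a non-empty open set. Hence $g=0$, a contradiction.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\subsection{Two facts about polynomials}

\begin{lemma}\label{lem:diag}
Let $P$ be a non-zero polynomial in vectors $\mu_0,\dots,\mu_l$ of equal length, and possibly in other variables. Suppose $P$ vanishes whenever $\mu_i=\mu_0$ for some $i\ge1$. Then some monomial of $P$ contains a coordinate of each of $\mu_1,\dots,\mu_l$.
\end{lemma}

\begin{proof}
Substitute $\mu_i=\mu_0+z_i$. The result vanishes when any $z_i=0$, so each of its monomials contains a coordinate of every $z_i$. Its part of top degree in $(z_1,\dots,z_l)$ is the part of $P$ of top degree in $(\mu_1,\dots,\mu_l)$, with the variables renamed.
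\end{proof}

For a finite set $S$, let $\D_S$ be the space of arrays $(\delta_m)_{m\in S}$ with $\delta_m\in\R^\X$ and $\sum_m\delta_m=0$, extended by zero outside $S$. For $t\in\R^\X$, let $te_m$ be the array with $t$ in position $m$ and zero elsewhere. If $T$ is disjoint from $S$ and $\phi:T\to S$, then every $\delta\in\D_{S\cup T}$ can be written uniquely as
\begin{equation}\label{eq:split}
\delta=\eta+\sum_{u\in T}t_u(e_u-e_{\phi(u)}),\qquad \eta\in\D_S,\quad t_u\in\R^\X.
\end{equation}
Let $L_\phi$ be the subspace on which $\eta=0$.

\begin{lemma}\label{lem:idle}
Let $S$ be non-empty. Let $P$ be a non-zero polynomial in $\delta\in\D_{S\cup T}$, and possibly in other variables, that vanishes on $L_\phi$ for every $\phi:T\to S$. Then for some $\phi$, the degree of $P$ in the variables $t$ of \eqref{eq:split} is at least $|T|$.
\end{lemma}

\begin{proof}
Use induction on $|T|$, the empty case being trivial. Pick $u\in T$. Suppose $P$ is invariant under adding $t(e_u-e_s)$ for all $t$ and all $s\in S$. Then it is invariant under adding elements of $\D_S$. Since $\D_{S\cup T}=\D_S\oplus L_\phi$, this forces $P=0$.

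So for some $s\in S$, the polynomial $P(\delta'+t_u(e_u-e_s))$, with $\delta'\in\D_{(S\cup T)\setminus\{u\}}$, contains a non-constant monomial in $t_u$ with a non-zero coefficient $P'(\delta')$. This coefficient vanishes on $L_{\phi'}$ for every $\phi':T\setminus\{u\}\to S$. Apply the induction hypothesis to $P'$ and set $\phi(u)=s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Let $g$ be a non-zero null polynomial for $\sys^+$ of degree at most $D$. We construct a non-zero null polynomial for $\sys$ of degree at most $D-d$. The plan is to expand $g$ around the arrays in which the new variable is independent of its predecessors. Each level that the leading term can do without will account for one degree through Lemma~\ref{lem:idle}. Steps 4 and 5 obtain one degree for each remaining level.

The arguments of $g$ are $p$ and finitely many further arrays on $\X\times[d]$. Write the entries of the latter as $r_m(\xi)$, where $\xi$ specifies an array and a point $x_\xi\in\X$. For $\mu=(\mu_m(\xi))$, let $p\mu$ have entries $p_m(x_\xi)\mu_m(\xi)$. Call $\mu$ \emph{$\tau$-constant} if $\mu_m=\mu_{m'}$ whenever $m,m'$ share a block of $\tau$. That $g$ is null means that, for all $(q,\Lambda)\in\sys$ and all $\tau$,
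\begin{equation}\label{eq:null}
g(p,p\mu)=0\quad\text{if }p_{[d]}=q,\ p_B\in\Lambda\text{ for all }B\in\tau,\text{ and $\mu$ is $\tau$-constant}.
\end{equation}
We need not require $p>0$ here. The admissible $p$ form an affine space, in which the positive arrays are an open set containing $(q/d,\dots,q/d)$.

\medskip\noindent\emph{Step 1: normalization.}
Fix $\xi$. Multiplying all $\mu_m(\xi)$ by a constant, or adding a constant to them, preserves $\tau$-constancy. Hence \eqref{eq:null} is inherited by the homogeneous components of $g$ in $r(\xi)=(r_m(\xi))_m$, and by
\[
\Delta_\xi g=\sum_mp_m(x_\xi)\,\frac{\partial g}{\partial r_m(\xi)}.
\]
The operator $\Delta_\xi$ lowers the degree in $r(\xi)$ and does not raise the total degree. Take a non-zero component that is homogeneous in every $r(\xi)$, and apply these operators for as long as the result can be kept non-zero. We may thus assume that $g$ is homogeneous of degree $\kappa_\xi$ in $r(\xi)$ and that $\Delta_\xi g=0$, for every $\xi$. Put $\kappa=\sum_\xi\kappa_\xi$.

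\medskip\noindent\emph{Step 2: the leading form.}
Let $\rho\in\R^d$ have $\sum_m\rho_m=1$, write $\rho q=(\rho_1q,\dots,\rho_dq)$, and let $\delta\in\D_{[d]}$. There are an integer $j\ge0$ and a non-zero polynomial $F$ such that, identically in $(q,\rho,\delta,r)$,
\[
g(\rho q+\varepsilon\delta,r)=\varepsilon^jF(q,\rho,\delta,r)+O(\varepsilon^{j+1}).
\]
The polynomial $F$ has total degree at most $D$ in $(q,\delta,r)$ and is homogeneous of degree $\kappa_\xi$ in $r(\xi)$. Let $\tilde F(q,\rho,\delta,\mu)=F(q,\rho,\delta,(\rho q)\mu)$. This is also non-zero, and it is the component of degree $j$ in $\delta$ of $g(p,p\mu)$ at $p=\rho q+\delta$. We use three properties.
\begin{enumerate}[(a)]
\item $\tilde F=0$ if $(q,\Lambda)\in\sys$, $\delta_B\in\Lambda$ for all $B\in\tau$, and $\mu$ is $\tau$-constant. Indeed $q\in\Lambda$, so \eqref{eq:null} applies to $\rho q+\varepsilon\delta$ for every $\varepsilon$.
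\item $F$ is unchanged by $\delta\mapsto\delta+\lambda q$ when $\lambda\in\R^d$ has sum zero. This follows by comparing leading terms, since $\rho q+\varepsilon(\delta+\lambda q)=(\rho+\varepsilon\lambda)q+\varepsilon\delta$.
\item On the hyperplane $q(x_\xi)=0$ we have $\sum_m\delta_m(x_\xi)\,\partial F/\partial r_m(\xi)=0$. This is the coefficient of $\varepsilon^{j+1}$ in $\Delta_\xi g=0$ on that hyperplane.
\end{enumerate}

\noindent\emph{Step 3: levels that the leading form can do without.}
Choose a minimal non-empty $S\subseteq[d]$ such that $\tilde F$ is not identically zero when $\rho$ is supported on $S$. From now on, $\rho$ is supported on $S$. Put $T=[d]\setminus S$ and $b=|S|$. Now $\tilde F$ does not depend on $\mu_u$ for $u\in T$.

Given $\phi:T\to S$, we may therefore set $\mu_u=\mu_{\phi(u)}$ and apply (a) to the blocks $\{s\}\cup\phi^{-1}(s)$, $s\in S$. In the coordinates \eqref{eq:split} the block sums of $\delta$ are the $\eta_s$. Thus
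\begin{equation}\label{eq:star}
\tilde F=0\text{ for all $t$ and $\mu$, whenever $(q,\Lambda)\in\sys$ and all $\eta_s\in\Lambda$}.
\end{equation}
Every positive $q$ occurs in $\sys$, so $\tilde F$ vanishes identically on each $L_\phi$. If $b=1$ then $L_\phi=\D_{[d]}$, which is impossible. Hence $b\ge2$. By minimality of $S$, $\tilde F$ vanishes when $\rho_s=0$ for some $s\in S$. On the affine space of $\rho$ the $\rho_s$ are pairwise non-proportional polynomials of degree one, so
\begin{equation}\label{eq:div}
\textstyle\prod_{s\in S}\rho_s\text{ divides }\tilde F.
\end{equation}

By Lemma~\ref{lem:idle}, fix $\phi$ for which the degree $\ell$ of $\tilde F$ in $t$ satisfies
\[
\ell\ge|T|=d-b.
\]
Let $G(q,\rho,\eta,t,r_S)$ be the component of degree $\ell$ in $t$ of $F$, with $r_u=0$ for $u\in T$. Let $\tilde G\ne0$ be the corresponding component of $\tilde F$.

By (b), the derivative of $F$ with respect to $t_u$ in the direction $q$ is zero. The same then holds for each homogeneous component in $t$. So $G$, $\tilde G$ and their coefficients in $r$ or $\mu$ are unchanged by $t_u\mapsto t_u+\lambda_uq$. We will use the following consequence.
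\begin{enumerate}[(a),start=4]
\item A non-zero polynomial with this invariance remains non-zero if, for each $u$, at most one chosen coordinate $t_u(x)$ is set to zero. Indeed, when $q$ has no zero coordinate we can take $\lambda_u=-t_u(x)/q(x)$.
\end{enumerate}

\noindent\emph{Step 4: the case where $\tilde G$ vanishes whenever $\mu_s=\mu_{s'}$ for distinct $s,s'\in S$.}
Fix a value of $\rho$ with all $\rho_s\ne0$, $s\in S$. The coefficients of $G$ as a polynomial in $(t,r_S)$ are polynomials in $q$ and in $b-1$ free vectors among the $\eta_s$. They have degree at most $D-\ell-\kappa$. They are null for $\sys$ by \eqref{eq:star}, since $(\rho q)\mu$ ranges over all $r_S$. For generic $\rho$ one of them is non-zero. If $\kappa\ge b$, we are done.

Lemma~\ref{lem:diag} gives $\kappa\ge b-1$, so suppose $\kappa=b-1\ge1$. Choose $\xi$ with $\kappa_\xi\ge1$ and put $x=x_\xi$. Let $G^0$ be $G$ with $t_u(x)=0$ for all $u\in T$. It is non-zero by (d). We claim that $q(x)$ divides $G^0$.

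Let $K$ be obtained from $G^0$ by substituting $r_s=\rho_s\mu_s$. By homogeneity, the corresponding restriction of $\tilde G$ equals $K\prod_{\xi'}q(x_{\xi'})^{\kappa_{\xi'}}$. Hence $K$ vanishes identically whenever $\mu_s=\mu_{s'}$ for distinct $s,s'$. So does its restriction $K_0$ to $q(x)=0$.

Here $\delta_u(x)=0$ for $u\in T$, and $\delta_s(x)=\eta_s(x)$ for $s\in S$. By (c), for every real $\lambda$ the polynomial $K_0$ is unchanged by
\[
\mu_s(\xi)\mapsto\mu_s(\xi)+\lambda\,\eta_s(x)/\rho_s\qquad(s\in S).
\]
For generic $(\eta,\rho)$ the ratios $\eta_s(x)/\rho_s$ are distinct, so such a shift can make any two of the $\mu_s(\xi)$ equal. It follows that $K_0$ vanishes whenever two of the vectors $\mu_s$ agree in all coordinates other than $\xi$. Its degree in those other coordinates is at most $\kappa-\kappa_\xi\le b-2$. By Lemma~\ref{lem:diag}, $K_0=0$; if there are no other coordinates this is immediate. The claim follows.

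Take a non-zero coefficient of $G^0$ in $(t,r_S)$ at a generic $\rho$, and divide it by $q(x)$. The quotient is still null, because $q(x)>0$ throughout $\sys$. Its degree is at most $D-\ell-\kappa-1\le D-d$.

\medskip\noindent\emph{Step 5: the remaining case.}
Choose a partition $\sigma$ of $S$ with as few blocks as possible such that $\tilde G$ is not identically zero for $\sigma$-constant $\mu$. In the present case $\sigma$ has a block with at least two elements. Add each $u\in T$ to the block of $\phi(u)$, obtaining a partition $\tau$ of $[d]$. Call $B\in\tau$ \emph{thin} if $|B\cap S|=1$, and \emph{thick} otherwise. Let $b_1$ be the number of thin blocks. Restrict to $\tau$-constant $\mu$, with value $\mu_B$ on $B$.

Fix a thick block $B_0$. By the choice of $\sigma$, $\tilde G$ vanishes when $\mu_B=\mu_{B_0}$ for a thin $B$. By Lemma~\ref{lem:diag}, there is a monomial $\mu^\gamma$ in the $\mu_B$ that has a non-zero coefficient $\tilde G_\gamma$ in $\tilde G$ and contains a variable $\mu_B(\xi_B)$ for each thin $B$. Put $x_B=x_{\xi_B}$.

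Let $\Gamma(p)$ be the coefficient of $\mu^\gamma$ in $g(p,p\mu)$, restricted to the linear space
\[
\mathcal P=\{p:\ p_u(x_B)=0\text{ for every thin $B$ and every }u\in B\cap T\}.
\]
It has degree at most $D$. Choose a representative in $B\cap S$ for each block $B$. As coordinates on $\mathcal P$, use the block sums $(p_B)_{B\in\tau}$ and the list $\zeta$ of unconstrained entries $p_m(x)$ with $m$ not a representative.

Let $B$ be thin. On $\mathcal P$, the equation $p_B(x_B)=0$ forces $p_m(x_B)=0$ for all $m\in B$. Then $g(p,p\mu)$ does not depend on $\mu_B(\xi_B)$, so $\Gamma=0$. Therefore
\[
\Gamma=\Gamma'\prod_{B\text{ thin}}p_B(x_B),\qquad \deg\Gamma'\le D-b_1.
\]
Each coefficient of $\Gamma'$ in $\zeta$ is a polynomial in the block sums. By \eqref{eq:null} it vanishes when $(q,\Lambda)\in\sys$, $\sum_Bp_B=q$ and all $p_B\in\Lambda$, provided the factors $p_B(x_B)$ are non-zero. This proviso holds near $p_B=q/|\tau|$, so it can be dropped. Replacing one block sum by $q$ minus the others turns each coefficient into a null polynomial for $\sys$. It therefore suffices to prove that $\Gamma\ne0$ and
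\begin{equation}\label{eq:goal}
\deg_\zeta\Gamma\ge d-b_1,
\end{equation}
since the coefficient in $\Gamma'$ of a monomial of top degree in $\zeta$ then has degree at most $D-d$.

Substitute $p=\rho q+\delta$, with $\delta$ as in \eqref{eq:split} and with $t_u(x_B)=0$ whenever $u$ lies in a thin block $B$. Then $p\in\mathcal P$. Parametrize $\rho$ by its block totals and by the list $\rho'$ of its coordinates at the non-representative elements of $S$. The block sums of $p$ do not depend on $(t,\rho')$, and $\zeta$ is affine in $(t,\rho')$. So the substituted $\Gamma$ has degree at most $\deg_\zeta\Gamma$ in $(t,\rho')$.

The same bound holds for its component of degree $j$ in $(\eta,t)$ and degree $\ell$ in $t$. That component is $\tilde G_\gamma$ with the stated coordinates of $t$ set to zero, which is non-zero by (d). In particular $\Gamma\ne0$. The component is homogeneous of degree $\ell$ in $t$, and by \eqref{eq:div} it is divisible by $\prod_{s\in S}\rho_s$. Each of the $b-b_1$ factors $\rho_s$ with $s$ in a thick block has degree one in $\rho'$, including the factors of the representatives. Hence
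\[
\deg_\zeta\Gamma\ge\ell+b-b_1\ge d-b_1.
\]
This is \eqref{eq:goal}, and the proof is complete.\qed

\end{document}
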